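# Self-Ratifying Attitudes in Games with Non-Probabilistic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Walrand proposed that a player without a prior should choose her degree of optimism strategically. That choice is also made under uncertainty, so it requires an attitude of its own. We call an attitude *self-ratifying* if every type that holds it would choose it again. We first consider smooth, concave, strictly monotone two-player games with interior and contracting best responses, allowing all Hurwicz, Bayesian and Choquet criteria. If the best responses slope the same way, only full optimism is self-ratifying. If they slope in opposite ways and the rewards have a product form, only full pessimism is. We then consider network games with rewards linear in an index of the opponents' strategies, interior equilibria, and a Gale–Nikaido uniqueness condition. A player whose feedback cycles all have one sign is again forced to an extreme. With both signs, her self-ratifying degrees of optimism can form any closed set. Nevertheless, in every Cournot oligopoly of this class with linear demand and convex costs, universal optimism is the only self-ratifying Hurwicz profile.

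## I. Introduction

We consider players who know the range of their opponents' types but have no distribution on it. In the model of Lee and Walrand [1], each player first commits to an *attitude*, the weight that the Hurwicz criterion [2] puts on the best case. The players then play the resulting *uncertainty equilibrium*. The purpose is to remove the arbitrariness of a decision criterion. However, the reward of an attitude depends on the unknown types, so a criterion is needed to choose the criterion. For instance, the *robust attitude* of [1] is selected by a worst-case rule, yet it is generally not pessimism. Once a player has adopted it, she no longer holds the view that led her to it. Which attitudes would choose themselves?

The idea of a rule that selects itself appears in work on induction [3] and voting [4], [5], and Lipman [6] studies the regress of deciding how to decide. Pettigrew, Campbell-Moore and Konek [7] show that, for a single agent, expected utility endorses itself while risk-sensitive theories can fail to do so. In games, the value of committing to a distorted objective is well known [8], [9]. Our perturbation arguments start from the same observation, that a small distortion has a second-order cost and a first-order strategic effect. Koray and Sertel [10] iterate delegation in a linear duopoly. Schipper [11] obtains extreme attitudes from evolutionary stability in aggregative games. Apart from [1], the closest work is that of Heller and Winter [12]. They associate wishful thinking with strategic complements and substitutes, and pessimism with opposite slopes, so the direction of our two-player result is due to them. They judge biases by true payoffs and typically obtain many outcomes.

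Here, each criterion is judged by itself. In the two-player games of Theorem 2, this singles out one pair of strategies, without symmetry and without assuming that the uncertainty is small. In particular, no Bayesian prior other than a point mass is self-ratifying there, in contrast with [7]. For comparison, the general result of [1] is that pessimism is not dominant in symmetric monotone games. We also show that the dichotomy fails with three players, and we recover it for certain networks and for regular Cournot oligopolies with Hurwicz firms.

Section II defines self-ratification and Section III gives two examples. Sections IV, V and VI treat two players, networks and oligopolies. Section VII concludes. The proofs are in the appendix.

## II. Self-Ratifying Attitudes

There are $n\ge2$ players. Player $i$ chooses $x_i$ in a compact interval $X_{i,o}$ and has a private type $\theta_i\in\Theta_i=[\alpha_i,\beta_i]$, where $\alpha_i<\beta_i$. Her reward $u_i(x,\theta_i)$ is twice continuously differentiable. We write $\partial_j$ and $\partial_\theta$ for the derivatives in $x_j$ and in her own type.

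### A. Criteria

**Definition 1 (Criterion).** A *criterion* for player $i$ is a monotone functional $C_i$ on the continuous functions on $\Theta_{-i}$ such that $C_i[af+b]=aC_i[f]+b$ for all constants $a\ge0$ and $b$.

These are the functionals of [13]. They satisfy
$$\min(f-g)\le C_i[f]-C_i[g]\le\max(f-g).\tag{1}$$
The players pick their criteria from one of four *menus*:

- *Hurwicz:* $H_\pi[f]=\pi\max f+(1-\pi)\min f$, with attitude $\pi\in[0,1]$.
- *Bayesian:* all expectations.
- *Choquet* [14]: $\min f+\int_{\min f}^{\max f}\nu(f\ge t)\,dt$, where $\nu$ is a monotone set function with $\nu(\emptyset)=0$ and $\nu(\Theta_{-i})=1$. This menu contains the first two.
- *Full:* all criteria.

Each menu is convex. For every $f$, it contains a criterion that values $f$ at $\max f$ and one that values it at $\min f$.

**Definition 2 (Uncertainty Equilibrium).** Given $C=(C_1,\dots,C_n)$, an *uncertainty equilibrium* is a profile of continuous maps $s_i:\Theta_i\to X_{i,o}$ such that $s_i(\theta_i)$ maximizes $C_i[u_i(x_i,s_{-i}(\cdot),\theta_i)]$ over $x_i$, for all $i$ and $\theta_i$.

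In the games below, best responses and equilibria are unique. For two Hurwicz players, the ranges $s_i(\Theta_i)$ are then the equilibrium sets of [1].

Player $i$ is *optimistic at $C$* if $C_i$ values every function $u_i(x_i,s_{-i}(\cdot),\theta_i)$ at its maximum. She is *pessimistic at $C$* if it values each at its minimum. For a Hurwicz player who faces any uncertainty, these mean $\pi_i=1$ and $\pi_i=0$.

### B. Ratification and Revision

Suppose that player $i$ holds $C_i$ and contemplates committing to $C_i'$. As in [1], the opponents observe the commitment and infer nothing from it about her type. If $s'$ is the equilibrium for $(C_i',C_{-i})$, she values the change at
$$W_i(C_i'\mid C,\theta_i):=C_i\big[u_i(s_i'(\theta_i),s_{-i}'(\cdot),\theta_i)\big].$$

**Definition 3 (Self-Ratification).** A *revision* by type $\theta_i$ replaces $C_i$ with a maximizer of $W_i(\cdot\mid C,\theta_i)$ over the menu. The criterion $C_i$ is *self-ratifying* against $C_{-i}$ if it is such a maximizer for every $\theta_i$. The profile $C$ is self-ratifying if this holds for all players.

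By monotonicity, a criterion that is ex post dominant in the menu for all types is self-ratifying.

## III. Examples

### A. Cournot Duopoly

Let $u_i=x_i(1-x_1-x_2-\theta_i)$, with $0\le\alpha_i<\beta_i<1/2$ and $\Delta_i=\beta_i-\alpha_i$. Take $X_{i,o}=[\epsilon,1/2]$, where $0<2\epsilon<1/2-\max(\beta_1,\beta_2)$. The robust attitude of [1, Theorem 4] is $\min(1,t_i)$, where
$$t_i=\frac{2-3\theta_i-\beta_i+2\alpha_j}{4\Delta_j}>0,\qquad j=3-i.$$

**Theorem 1.** *With the Hurwicz menu, let firm $i$ start as a pessimist and face an optimist. After $k$ revisions, its attitude is*
$$\min\{1,\;2((3/2)^k-1)\,t_i\}.$$

Thus, the robust attitude is the first step of a sequence that ends at optimism.

### B. A Game of Predation

Player 2 produces and player 1 takes part of the product:
$$u_1=\tfrac12x_1x_2-\tfrac12(x_1-\theta_1)^2,\qquad u_2=-\tfrac12x_1x_2-\tfrac12(x_2-\theta_2)^2.$$
Let $X_{i,o}=[1,6]$, $\Theta_1=[1,2]$ and $\Theta_2=[5,6]$. By Theorem 2 below, the only self-ratifying Hurwicz profile is $\pi=(0,0)$. The strategies are $x_1=\theta_1+8/5$ and $x_2=\theta_2-9/5$.

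## IV. With Two Players, Only an Extreme Attitude Ratifies Itself

**Definition 4 (Monotone Game).** A two-player game is *monotone* if, for $i=1,2$ and $j=3-i$:

1. $\partial_{ii}u_i<0$, and $\partial_iu_i$ is positive at the left end of $X_{i,o}$ and negative at the right end;
2. $\partial_ju_i$, $\partial_{ij}u_i$ and $\partial_{i\theta}u_i$ never vanish;
3. $\kappa_1\kappa_2<1$, where $\kappa_i=\max|\partial_{ij}u_i/\partial_{ii}u_i|$.

Let $\sigma$ be the sign of $\partial_{12}u_1\cdot\partial_{12}u_2$. The game has *product form* if
$$u_i=a_i(x_i,\theta_i)\,v_i(x)-c_i(x_i,\theta_i)$$
with twice continuously differentiable $a_i,v_i,c_i$. Cournot rewards with private costs have this form for any smooth demand. So do Bertrand rewards with private unit costs and contest rewards with private prizes.

**Theorem 2.** *Consider a monotone game with the Hurwicz, Bayesian or Choquet menu. Every profile has a unique uncertainty equilibrium. The following hold for each player $i$, against any criterion in the menu.*

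1. *If $\sigma=1$, her criterion is self-ratifying if and only if she is optimistic. When she is not, there is a single change that all her types strictly prefer.*
2. *If $\sigma=1$ and the menu is Hurwicz, every revision takes $\pi_i$ to at least $\min(1,\pi_i+\eta)$, where $\eta>0$ depends only on the game.*
3. *If $\sigma=-1$ and the game has product form, her criterion is self-ratifying if and only if she is pessimistic.*

In cases 1 and 3, self-ratifying profiles therefore exist and all give the same strategies. In case 2, a player is an optimist after $\lceil1/\eta\rceil$ revisions, however her opponent revises in between.

## V. Networks

**Definition 5 (Network Game).** In a *network game*, $X_{i,o}\subset(0,\infty)$ and
$$u_i=x_i\,y_i(x_{-i})-c_i(x_i,\theta_i),$$
where $y_i,c_i$ are twice continuously differentiable, $\partial_{ii}c_i>0$, and $\partial_{i\theta}c_i$ never vanishes. Each $\partial_jy_i$ is either identically zero or never zero. In the second case, we draw an arc $j\to i$ with the sign of $\partial_jy_i$.

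Cycles are directed and simple. The sign of a cycle is the product of the signs of its arcs.

Let $\mathcal J$ be the compact convex set of matrices $J$ with zero diagonal whose entry $J_{ij}$ lies in the range of $\partial_jy_i/\partial_{jj}c_j$. The game is *regular* if:

- **(R1)** for every profile of criteria, all equilibrium strategies are interior;
- **(R2)** for every $J\in\mathcal J$, all principal minors of $I-J$ are positive.

Condition (R2) is an interval version of the uniqueness condition of Gale and Nikaido [15]. Define the *feedback* on player $i$ by
$$\gamma_i(J):=\big((I-J)^{-1}\big)_{ii}-1.$$

**Theorem 3.** *Consider a regular network game with any of the four menus. Every profile has a unique uncertainty equilibrium. The following hold against any $C_{-i}$.*

1. *If $i$ lies on no cycle, all her criteria are self-ratifying.*
2. *Suppose that $\gamma_i>0$ on $\mathcal J$. This holds if $i$ lies on a cycle and all cycles through $i$ are positive. Then $C_i$ is self-ratifying if and only if she is optimistic. With the Hurwicz menu, a bounded number of revisions takes her to $\pi_i=1$.*
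3. *The same holds with $\gamma_i<0$, negative cycles, pessimism and $\pi_i=0$.*

*Conversely, if $i$ lies on cycles of both signs in a signed graph, then that graph carries a regular game with $\gamma_i>0$ on $\mathcal J$ and another with $\gamma_i<0$ on $\mathcal J$.*

Thus, the graph alone forces an attitude on a player exactly when she lies on cycles of just one sign. With both signs, neither existence nor extremality survives.

**Theorem 4.** *For every closed $Z\subseteq[0,1]$, possibly empty, there is a regular three-player network game whose self-ratifying profiles, with the Hurwicz menu, are exactly $Z\times\{1\}\times\{0\}$.*

## VI. Every Firm in a Regular Oligopoly Should Be Optimistic

A *Cournot oligopoly* is a network game with
$$u_i=x_i\Big(1-\sum_jx_j\Big)-k_i(x_i,\theta_i),$$
where the cost $k_i$ is convex in $x_i$. Here $y_i=1-\sum_{j\ne i}x_j$ and $c_i=x_i^2+k_i$, so the slopes $1/\partial_{ii}c_i$ lie in $(0,1/2]$. Cycles of length two are positive and those of length three are negative. Hence, the graph does not settle the question when $n\ge3$.

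**Theorem 5.** *In a regular Cournot oligopoly with the Hurwicz menu, $\pi=(1,\dots,1)$ is the unique self-ratifying profile. At any other profile, some firm strictly prefers to be more optimistic, whatever its type. Condition (R2) is automatic if $n\le4$, or if all the slopes lie in an interval of length less than $1/n$.*

The proof rests on a matrix inequality.

**Lemma 1.** *Let $n\ge2$ and $m_1,\dots,m_n\in(0,1/2]^2$. For $\pi\in[0,1]^n$, put $p_i=(\pi_i,1-\pi_i)^\top$. Let $J(\pi)$ have zero diagonal and off-diagonal entries $-p_i^\top m_j$. Assume that $I-J(\pi)$ has positive principal minors for every $\pi$. Then, for every $\pi\ne(1,\dots,1)$, some $i$ has $\pi_i<1$ and $\gamma_i(J(\pi))>0$.*

The restriction to Hurwicz attitudes in Theorem 5 is necessary.

**Example 1.** Take three firms with $X_{i,o}=[1/200,1/2]$, $\Theta_i=[1/10,1/2]$ and $k_i=(1/(2\theta_i)-1)x_i^2$. This game is regular. Let firm $i$ be Bayesian, with mean $32/65$ for $\theta_{i+1}$ and mean $8/65$ for $\theta_{i-1}$, indices modulo 3. The priors may have full support. This profile is self-ratifying even with the full menu.

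## VII. Conclusions

Choosing an attitude strategically leaves open the rule by which it is chosen. Requiring the attitude to choose itself identifies the strategies uniquely in the games of Theorems 2 and 5. It does so also in regular networks where each player lies on cycles of exactly one sign.

We have not settled whether the product form in Theorem 2 can be dropped, or whether revisions converge in every regular oligopoly. The model also leaves out players who anticipate their later revisions and opponents who read an attitude as a signal.

## Appendix

### A. Proof of Theorem 1

By [1, Theorem 2], firm $i$ produces
$$x=(2-\alpha_i+2\alpha_j-3\theta_i+2\Delta_j\pi_i-\Delta_i\pi_j)/6.$$
By its first-order condition, it values its unit margin at $x$. Adding $t$ to $\pi_i$ raises its output by $\Delta_jt/3$ and lowers that of every rival type by $\Delta_jt/6$. Hence
$$W_i=(x+\Delta_jt/3)(x-\Delta_jt/6).$$
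This is concave in $t$ and maximal at $t=3x/(2\Delta_j)$. Until the bound $\pi_i\le1$ binds, each revision thus multiplies $x$, and with it the next step, by $3/2$. The first step is $t_i$, and summing gives the result. ∎

### B. Proof of Theorem 2

We treat player 1. Reversing the orientation of strategies or types preserves the hypotheses and $\sigma$. We may therefore assume
$$\partial_2u_1>0,\qquad \partial_{12}u_1>0,\qquad \partial_{1\theta}u_1>0,\qquad\partial_{2\theta}u_2>0.$$
Then $\partial_{12}u_2$ has sign $\sigma$.

*Reduction to probabilities.* Let $C_i$ be a Choquet criterion with set function $\nu$, and let $s:\Theta_j\to[p,q]$ be continuous. There is a probability $m$ on $[p,q]$ with $m([y,q])=\nu(s\ge y)$ for all but countably many $y$. Hence $C_i[\phi\circ s]=\int\phi\,dm$ for all continuous strictly increasing $\phi$. The same holds for strictly decreasing $\phi$, with another $m$.

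Apply this to $\phi=u_i(x_i,\cdot,\theta_i)$. It follows that the best response to any continuous $s_j$ is unique, interior, continuous and strictly increasing in $\theta_i$.

Next, take $s$ to be the identity. This gives one probability $\mu_i$ on $\Theta_j$ that represents $C_i$ on all functions $u_i(x_i,s_j(\cdot),\theta_i)$ with $s_j$ continuous and strictly increasing. Thus, $W_i$ is an expectation under $\mu_i$, and the equilibria are the solutions of
$$\int\partial_iu_i(s_i(\theta_i),s_j(\theta_j),\theta_i)\,\mu_i(d\theta_j)=0\quad\text{for all }i,\theta_i.\tag{2}$$
The Hurwicz menu gives all probabilities on $\{\alpha_j,\beta_j\}$. The other two menus give all probabilities on $\Theta_j$.

Write (2) as $s_i=\Psi_is_j$. By implicit differentiation, $\Psi_i$ is $\kappa_i$-Lipschitz in the supremum norm. So $\Psi_2\Psi_1$ is a contraction, and the equilibrium exists and is unique. The map $\Psi_1$ preserves order, and $\Psi_2$ preserves or reverses it according to $\sigma$.

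*Perturbation.* Let player 1 switch to $\mu_1+t\lambda$, where $\lambda$ is a finite signed measure of mass zero. With all derivatives evaluated along the equilibrium, define
$$Az=\frac{\int\partial_{12}u_1\,z\,d\mu_1}{\int|\partial_{11}u_1|\,d\mu_1},\qquad Bz=\frac{\int|\partial_{12}u_2|\,z\,d\mu_2}{\int|\partial_{22}u_2|\,d\mu_2},\qquad b=\frac{\int\partial_1u_1\,d\lambda}{\int|\partial_{11}u_1|\,d\mu_1}.$$
Here $Az$ and $b$ are functions of $\theta_1$, and $Bz$ is a function of $\theta_2$. Both operators map strictly positive functions to strictly positive functions, and $\|BA\|\le\kappa_1\kappa_2<1$.

The left side of (2) is continuously differentiable in $(s_1,s_2,t)$ for the supremum norm. The implicit function theorem therefore applies. At $t=0$, it gives
$$\dot s_1=A\dot s_2+b,\qquad\dot s_2=\sigma B\dot s_1,\qquad\dot W_1=\int\partial_2u_1\,\dot s_2\,d\mu_1.\tag{3}$$
In the last identity, the term in $\dot s_1$ vanishes by (2). Note also that the integrand $\partial_1u_1$ in $b$ is strictly increasing in $\theta_2$.

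*Part 1.* Player 1 is optimistic exactly when $\mu_1=\delta_{\beta_2}$. If she is not, take $\lambda=\delta_{\beta_2}-\mu_1$. Then $b>0$ and $\dot s_2=\sum_{k\ge0}(BA)^kBb>0$. So $\dot W_1>0$ uniformly in $\theta_1$, and all types gain for one small $t>0$.

Now let $\mu_1=\delta_{\beta_2}$, and let $\Psi_1'$ correspond to any deviation. Since $s_2\le s_2(\beta_2)$, we have $\Psi_1's_2\le s_1$, and so $\Psi_2\Psi_1's_2\le s_2$. Iterating this monotone contraction gives $s_2'\le s_2$. The deviation is thus worth at most $\max_xu_1(x,s_2(\beta_2),\theta_1)$, which is her current value.

*Part 2.* The equilibrium is continuously differentiable in $\pi\in[0,1]^2$. Taking $\lambda=\delta_{\beta_2}-\delta_{\alpha_2}$ shows that $s_2$ is strictly increasing in $\pi_1$. Hence every attitude $\rho<\pi_1$ is strictly worse than $\pi_1$.

By (3), the continuous function $\partial_\rho W_1(H_\rho\mid\pi,\theta_1)$ is positive when $\rho=\pi_1$. By compactness, it is positive when $|\rho-\pi_1|\le\eta$, for some $\eta>0$ independent of $\pi$ and $\theta_1$. The claim follows.

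*Part 3.* Player 1 is pessimistic exactly when $\mu_1=\delta_{\alpha_2}$. There are three cases.

First, let $\mu_1=\delta_{\alpha_2}$. A profitable deviation requires $s_2'(\alpha_2)>s_2(\alpha_2)$. Then $s_2'>s_2(\alpha_2)$ everywhere, so $s_1'\ge s_1$. This gives $s_2'\le s_2$, a contradiction. Hence pessimism is self-ratifying.

Second, let $\mu_1=\delta_\tau$ with $\tau>\alpha_2$. Take $\lambda=\delta_{\alpha_2}-\delta_\tau$, so that $b<0$. Since $Az=z(\tau)A\mathbf 1$, (3) gives
$$\dot s_2(\tau)\big(1+(BA\mathbf 1)(\tau)\big)=-(Bb)(\tau)>0.$$
Hence every type gains.

Third, suppose that $\mu_1$ is self-ratifying and is not a point mass. Let $\bar\theta$ be its mean and take $d\lambda=(\theta_2-\bar\theta)\,d\mu_1$. Then $b>0$, since its numerator is the covariance of two strictly increasing functions. Small $t$ of both signs are allowed by the menu, so $\dot W_1=0$ for every type.

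Now $\partial_2u_1=a_1\partial_2v_1$, and $a_1$ never vanishes. Therefore
$$g(x):=\int\partial_2v_1(x,s_2(\theta_2))\,\dot s_2(\theta_2)\,\mu_1(d\theta_2)$$
vanishes on $s_1(\Theta_1)$. This set is an interval of positive length, so $g'$ also vanishes on it. Consequently, for every type,
$$\int\partial_{12}u_1\,\dot s_2\,d\mu_1=(\partial_1a_1)g+a_1g'=0.$$
That is, $A\dot s_2=0$. Then (3) gives $\dot s_1=b>0$, $\dot s_2<0$ and $\dot W_1<0$, a contradiction. ∎

### C. Proof of Theorem 3

*Equilibrium.* Let $r_i(h_i,\theta_i)$ maximize $x_ih_i-c_i(x_i,\theta_i)$ over $X_{i,o}$. For $h\in\mathbb R^n$, put
$$y_i^h(\theta_{-i})=y_i\big((r_j(h_j,\theta_j))_{j\ne i}\big),\qquad F_i(h)=C_i[y_i^h].$$
Since $x_i>0$, the equilibria are the profiles $s_i=r_i(h_i,\cdot)$ with $h=F(h)$. The map $F$ is bounded and continuous, so Brouwer's theorem gives a fixed point.

The vectors $h$ for which all the $r_j(h_j,\theta_j)$ are interior form an open box. By (R1), it contains the fixed points for all profiles. On this box, $\partial r_j/\partial h_j=1/\partial_{jj}c_j$, and $r_j$ is strictly monotone in $\theta_j$.

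For $h',h''$ in the box, every value of $y_i^{h''}-y_i^{h'}$ lies in the interval $\{(J(h''-h'))_i:J\in\mathcal J\}$. By (1), so does $F_i(h'')-F_i(h')$. The rows of $J$ can be chosen independently, so
$$F(h'')-F(h')=J(h''-h')\quad\text{for some }J\in\mathcal J.\tag{4}$$
Uniqueness follows from (R2).

*Deviations.* Keep $F$ and its fixed point $h$. If $i$ deviates to $C_i'$, the new equilibrium $h'$ satisfies
$$h'-F(h')=b'e_i,\qquad b':=C_i'[y_i^{h'}]-C_i[y_i^{h'}],$$
where $e_i$ is the $i$th unit vector. For two deviations, (4) gives $h''-h'=(b''-b')(I-J)^{-1}e_i$. With $\gamma=\gamma_i(J)$, this yields
$$h_i''-h_i'=(1+\gamma)(b''-b'),\qquad F_i(h'')-F_i(h')=\gamma(b''-b').\tag{5}$$
By (R2) and compactness, $(I-J)^{-1}$ is bounded on $\mathcal J$, and $1+\gamma$ is bounded below by a positive constant. Below, $M$ denotes constants that depend only on the game.

Let $x=r_i(h_i,\theta_i)$ and $x'=r_i(h_i',\theta_i)$. The deviation is worth $x'F_i(h')-c_i(x',\theta_i)$. Comparing it with no deviation in (5), we get
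$$W_i(C_i'\mid C,\theta_i)-W_i(C_i\mid C,\theta_i)=x'\gamma b'-\ell,\qquad0\le\ell\le Mb'^2.\tag{6}$$
Here $\ell$ is the loss from playing $x'$ against $h_i$. It is at most $(x'-x)(h_i'-h_i)$, because $x'$ is optimal against $h_i'$.

*Cycles.* We use the classical cycle expansion of a determinant [16]. Let $w(Q)$ be the product of the entries of $J$ along a cycle $Q$. Let the subscript $-Q$ delete the rows and columns of its vertices. Grouping permutations by their cycle through $i$ gives
$$\det(I-J)=\det(I-J)_{-i}-\sum_{Q\ni i}w(Q)\det(I-J)_{-Q}.$$
By Cramer's rule,
$$\gamma_i(J)=\sum_{Q\ni i}w(Q)\,\frac{\det(I-J)_{-Q}}{\det(I-J)}.\tag{7}$$
With (R2), this proves the claims about the sign of $\gamma_i$. With (6), it proves Part 1.

*Ratification.* Let $\gamma_i>0$ on $\mathcal J$. Player $i$ is optimistic exactly when $C_i[y_i^h]=\max y_i^h$. If she is not, choose $C^*$ in the menu with $C^*[y_i^h]=\max y_i^h$, and let $C_i'=(1-t)C_i+tC^*$. Then $b'=O(t)$, so $h'\to h$ as $t\downarrow0$ and
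$$b'/t\to\max y_i^h-C_i[y_i^h]>0.$$
By (6), all types gain for small $t$.

Suppose instead that she is optimistic, and consider any deviation. The functions $f=y_i^h-\max y_i^h$ and $g=y_i^{h'}-\max y_i^{h'}$ are nonpositive. They vanish on the same face of the box $\Theta_{-i}$ and nowhere else. So for each $\epsilon>0$, compactness gives $g\ge af-\epsilon$ for some $a>0$. Since $C_i[f]=0$, it follows that $C_i[g]=0$. Hence $b'\le0$, and no type gains by (6).

When $\gamma_i<0$, the same argument applies with minima and with the inequalities reversed.

*Revisions.* Let $\gamma_i$ have a strict sign on $\mathcal J$, and call a change of $\pi_i$ *forward* if it has that sign. Player $i$ has an incoming arc, so $y_i^{h'}$ is not constant. For a deviation to $H_\rho$,
$$b'=(\rho-\pi_i)(\max y_i^{h'}-\min y_i^{h'}).$$
By (6), every backward change is a strict loss. By (5), $h_i'-h_i$ has the sign of $\rho-\pi_i$. Since $\pi_i$ is arbitrary, the equilibrium value of $h_i$ is strictly increasing in her attitude.

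Take attitudes $\rho',\rho''$ within $\eta$ of $\pi_i$, with $\rho''$ strictly forward of $\rho'$, and let $W',W''$ be their values. The optimality of $x''$ against $h_i''$ gives
$$W''-W'\ge x''\big(F_i(h'')-F_i(h')\big)+(x''-x')\big(F_i(h')-h_i''\big).$$
By (5), the first term is at least $|h_i''-h_i'|/M$, and the second is at least $-M\eta|h_i''-h_i'|$. So $W''>W'$ for a fixed small $\eta$. Every revision therefore moves forward by at least $\eta$ or reaches the endpoint.

*Converse.* Let $Q$ be a cycle through $i$. For all $k$, take $\Theta_k=[5,7]$, $X_{k,o}=[1,11]$, $c_k=(x_k-\theta_k)^2/2$ and $y_k=\sum_jG_{kj}(x_j-6)$. Give $G$ the prescribed signs, with magnitude $1/2$ on the arcs of $Q$ and $\epsilon$ on the other arcs.

For small $\epsilon$, the absolute row sums of $G$ are at most $3/4$. This gives (R1) and (R2), with $\mathcal J=\{G\}$. As $\epsilon\to0$, $\gamma_i(G)\to w(Q)/(1-w(Q))$, which has the sign of $Q$. ∎

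### D. Proof of Theorem 4

Let $m\ge4$, $\Theta_i=[m,m+1]$, $X_{1,o}=[m-1,m+2]$ and $X_{2,o}=X_{3,o}=[m-3,m+4]$. Take $c_i=(x_i-\theta_i)^2/2$ and
$$y_1=\tfrac1{10}\big(x_2+x_3-2m+\varphi(x_2-m)\big),\qquad y_2=-y_3=x_1-m-1,$$
where $\varphi$ is smooth and $|\varphi|,|\varphi'|\le1/2$.

All best responses are interior and equal $\theta_i+h_i$. The principal minors of $I-J$ are $1$, $11/10$, $1-(1+\varphi')/10$ and $1-\varphi'/10$. So the game is regular. Player 2 lies only on a positive cycle and player 3 only on a negative one. By Theorem 3, they are self-ratifying exactly when $\pi_2=1$ and $\pi_3=0$.

Given these attitudes, $h_1=h_2=-h_3=:z$. With attitude $\pi$, player 1 values $y_1$ at
$$Y_\pi(z)=\tfrac1{10}\big(2\pi+\pi\varphi(1+z)+(1-\pi)\varphi(z)\big).$$
A deviation to $\rho$ produces the unique solution $z(\rho)$ of $z=Y_\rho(z)$, which is strictly increasing in $\rho$. She values it at $V_\pi(z(\rho))$, where
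$$V_\pi(z)=(\theta_1+z)Y_\pi(z)-z^2/2.$$

*Nonempty $Z$.* Take $m=4$, a point $\pi^0\in Z$, and a smooth $\chi\ge0$ whose zero set is $Z$. Define $g$ by $g(0)=0$ and $g'(\pi)=\epsilon(\pi^0-\pi)\chi(\pi)$. For small $\epsilon>0$, the map $\zeta(\pi)=(2\pi+g(\pi))/10$ is a diffeomorphism from $[0,1]$ onto a subinterval of $[0,1/4]$. Set
$$\varphi(\zeta(\pi))=\varphi(1+\zeta(\pi))=g(\pi),$$
and extend $\varphi$ within the required bounds. Then $z(\rho)=\zeta(\rho)$.

On the range of $\zeta$, we have $V_\pi''=-1+O(\epsilon)<0$. Moreover, $V_\pi'(\zeta(\pi))$ has the sign of $g'(\pi)$ for every type. Since $g'(0)\ge0\ge g'(1)$, the attitude $\pi$ is self-ratifying exactly when $g'(\pi)=0$, that is, when $\pi\in Z$.

*Empty $Z$.* For $0\le z\le1/5$, set $\varphi(z)=z^2/10$ and $\varphi(1+z)=(z-1/5)^2/10$, and extend as before. Then $z(0)=0$, $z(1)=1/5$ and $Y_\pi''=1/50$ on $[0,1/5]$.

For large $m$, every $V_\pi$ is strictly convex there, so no interior attitude is self-ratifying. Also, $Y_0(1/5)>Y_0(0)$ and $Y_1(0)>Y_1(1/5)$. For large $m$, the pessimist therefore strictly prefers optimism, and the optimist strictly prefers pessimism. ∎

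### E. Proof of Lemma 1

Fix $\pi$. Let $N=\{i:\pi_i<1\}$, which is nonempty, and let $O$ be its complement. Put
$$d_i=p_i^\top m_i\in(0,\tfrac12],\qquad q_i=\frac{m_i}{1-d_i},\qquad s_i=p_i^\top q_i=\frac{d_i}{1-d_i}.$$
For a set $U$ of indices, let $K_U=I_2+\sum_{i\in U}q_ip_i^\top$. By Sylvester's determinant identity, the principal minor of $I-J(\pi)$ on $U$ equals $\det K_U\prod_{i\in U}(1-d_i)$. So $\det K_U>0$. With $K=K_{N\cup O}$, the ratio of minors gives
$$1+\gamma_i=\frac{1-p_i^\top K^{-1}q_i}{1-d_i}.$$
It therefore suffices to prove that
$$\sum_{i\in N}p_i^\top K^{-1}q_i<\delta:=\sum_{i\in N}d_i.\tag{8}$$

Let $E=\sum_{i\in N}q_ip_i^\top$, $L=K_O^{-1}E$, $T=\operatorname{tr}L$ and $D=\det L$. Then $K=K_O(I+L)$, so $1+T+D>0$. The left side of (8) is
$$\operatorname{tr}\big((I+L)^{-1}L\big)=R(T,D):=\frac{T+2D}{1+T+D}=1+\frac{D-1}{1+T+D}.$$

Write $\sum_{i\in O}q_i=(e,f)^\top$ and $\lambda=f/(1+e)$. Then
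$$K_O=\begin{pmatrix}1+e&0\\f&1\end{pmatrix},\qquad L_{11}=\frac{E_{11}}{1+e},\qquad L_{22}=E_{22}-\lambda E_{12},\qquad D=\frac{\det E}{1+e}.$$
Let $S=\sum s_i=\operatorname{tr}E$ and $S_2=\sum_{i<j}s_is_j$, with indices in $N$. Since $E_{12}>0$, we have $T\le S$, strictly if $O\ne\emptyset$. By the Cauchy–Binet formula,
$$\det E=\sum_{i<j}\big(s_is_j-(p_i^\top q_j)(p_j^\top q_i)\big).$$
Hence $D\le S_2$, strictly if $|N|\ge2$.

*Case $D\le1$.* Here $R$ is nondecreasing in $T$. Also, $R(S,\cdot)$ is strictly increasing where its denominator is positive. Thus
$$R(T,D)\le R(S,D)\le R(S,S_2).$$
The second inequality is strict if $|N|\ge2$. If $|N|=1$, then $D=0$ and $O\ne\emptyset$, so the first is strict.

Let $\xi$ be a sum of independent Bernoulli variables with means $d_i$, $i\in N$. The probabilities of $\xi=0,1,2$ are proportional to $1,S,S_2$. Hence
$$R(S,S_2)=\mathbb E[\xi\mid\xi\le2]\le\mathbb E\xi=\delta,$$
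which proves (8).

*Case $D>1$.* We first show that $L_{22}>-1$. Put $\tau_i=m_{i2}-\lambda m_{i1}$ and $N^-=\{i\in N:\tau_i<0\}$. Change the attitudes on $N^-$ to zero. For this new profile, positivity of the minor on $O\cup N^-$ reads
$$1+\sum_{i\in N^-}\frac{\tau_i}{1-m_{i2}}>0.$$
For the original profile, $1-d_i\ge(1-\pi_i)(1-m_{i2})$. Therefore
$$L_{22}=\sum_{i\in N}\frac{(1-\pi_i)\tau_i}{1-d_i}\ge\sum_{i\in N^-}\frac{\tau_i}{1-m_{i2}}>-1.$$

Let $a=L_{11}$ and $c=E_{22}$. Since $E$ has nonnegative entries, $ac\ge D>1$. Since $d_i\le1/2$, we have $a+c\le S\le2\delta$. Using $1+T>a$, we obtain
$$R(T,D)<1+\frac{D-1}{a+D}\le1+\frac{ac-1}{a+ac}.$$
Let $v=\min(a,c)>0$. Then $v(a+c-2)-(ac-1)=(v-1)^2\ge0$. Also $a+ac\ge2v$, because $\max(a,c)>1$. Hence
$$R(T,D)<1+\frac{a+c-2}{2}\le\delta.\qquad∎$$

### F. Proof of Theorem 5

Let $\underline\theta_j$ and $\overline\theta_j$ be the types of firm $j$ with the smallest and the largest output. In the notation of Appendix C,
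$$F_i(h)=1-\sum_{j\ne i}\big(\pi_ir_j(h_j,\underline\theta_j)+(1-\pi_i)r_j(h_j,\overline\theta_j)\big).$$
This map is continuously differentiable on the open box. So in (4)–(6), we may take $J$ to be the average of its Jacobian along the segment.

At the equilibrium, the Jacobian is the matrix $J(\pi)$ of Lemma 1, where $m_j$ consists of the slopes of $r_j$ for these two types. With the $m_j$ held fixed, $J(\pi')\in\mathcal J$ for all $\pi'$. Hence the lemma applies.

If $\pi\ne(1,\dots,1)$, choose $i$ with $\pi_i<1$ and $\gamma_i(J(\pi))>0$. Raise $\pi_i$ by $t$. As $t\downarrow0$, we have $0<b'\to0$ and $J\to J(\pi)$. By (6), all types of firm $i$ gain for small $t$.

If $\pi=(1,\dots,1)$, every deviation has $b'\le0$. The averaged Jacobian has off-diagonal entries $J_{kj}=-d_j$, with $d_j>0$ independent of $k$. So $I-J$ is diagonally similar to the symmetric matrix with unit diagonal and off-diagonal entries $\sqrt{d_kd_j}$. That matrix is positive definite by (R2). By the Schur complement formula, the diagonal entries of its inverse exceed one. Hence $\gamma_i>0$, and no type gains by (6).

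For the last claim, let $l>0$ be the smallest slope and $l+\omega\le1/2$ the largest. Let $z^+$ and $z^-$ be the positive and negative parts of $z\in\mathbb R^n$. For $J\in\mathcal J$,
$$z^\top(I-J)z\ge(1-l)\|z\|_2^2+l\Big(\sum_iz_i\Big)^2-2\omega\|z^+\|_1\|z^-\|_1\ge\Big(1-l-\frac{n\omega}2\Big)\|z\|_2^2.$$
The coefficient is positive if $n\le4$ or if $n\omega<1$. A matrix with a positive definite quadratic form has positive principal minors. ∎

### G. Verification of Example 1

Condition (R2) holds because $n=3$. The best response is $\theta_ih_i$, truncated to $X_{i,o}$. At any equilibrium $0\le h_j<1$, so the upper bound does not bind, and every type satisfies
$$h_j/10\le x_j\le h_j/2+1/200.$$
For distinct $i,j,k$, we get $h_j\le1-h_k/10$ and $h_k\le1-h_j/10$. Thus $h_j+h_k\le20/11$, and $h_i\ge1/11-1/100>1/20$. So the lower bound does not bind either, which proves (R1).

For the given priors, $F$ is affine on the open box. Its off-diagonal slopes are $-u$ and $-v$, with $u=32/65$ and $v=8/65$. By (7), each $\gamma_i$ is proportional to
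$$2uv-u^3-v^3=\frac{512}{4225}-\frac{33280}{274625}=0.$$
By (6), no type gains from any criterion. ∎
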